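# Universal Donsker Classes Remain Donsker for Absolutely Regular Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda and Soukarieh studied conditional $U$-processes of random fields over VC-type classes, using absolute regularity coefficients that depend on both distance and volume. We ask how much of the i.i.d. theory of empirical processes survives under this kind of mixing. Consider a stationary field on $\mathbb Z^d$ in which two sets of $a^d(\log ea)^{3d+8}$ sites at distance $a$ become independent in total variation as $a\to\infty$, at no specified rate. We prove that every bounded countable universal Donsker class is Donsker for the field, and that the same holds for $U$-processes of every order. No entropy condition is needed. The condition on the class is necessary, and the volume is optimal up to the logarithm. The results follow from an inequality that compares the empirical process of a possibly non-stationary field with that of independent observations. It also yields the central limit theorem for functional fields in every separable Banach space of type 2, and a Donsker theorem under stochastic sampling at any infill rate.

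**Keywords:** random fields; absolute regularity; empirical processes; $U$-processes; universal Donsker classes; type 2; functional data; irregularly spaced data

**MSC:** 60F17; 60G60; 60B12; 62G30; 62M30

## 1. Introduction

Mixing coefficients for random fields usually depend on the size of the index sets as well as on their distance. For absolute regularity this is essentially forced: Bradley [1] showed that, for stationary fields, the unrestricted condition reduces to finite dependence. Central limit theorems under size-restricted strong mixing were obtained by Bolthausen [2] and Dedecker [3] on the lattice, and by Lahiri [4] and Lahiri and Zhu [5] for stochastic designs. Under size-restricted absolute regularity, Kurisu [6] derived uniform rates for kernel estimators, and Kurisu, Kato and Shao [7] proved high-dimensional Gaussian approximations. Bouzebda and Soukarieh [8] considered conditional $U$-processes of functional fields. Their treatment uses VC-type classes and several conditions linking block lengths, mixing rates and sample size. They name the lack of maximal inequalities as the obstacle to weaker dependence assumptions.

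More is known for absolutely regular sequences. Arcones and Yu [9] treated VC-subgraph classes, and Doukhan, Massart and Rio [10] treated bracketing conditions. The closest result to ours is due to Rio [11], who extended the uniform entropy theorem to sequences with summable coefficients. Each of these theorems measures the class by an entropy. In the independent case, however, the classes that are Donsker for every distribution, called *universal Donsker classes*, need not have a finite uniform entropy integral [12].

Our objective is to transfer the independent theory directly. We show that the empirical process of a field is dominated by a multiple of the independent one, up to an arbitrarily small remainder. The limit theorems then hold for all bounded universal Donsker classes. To our knowledge this is new even for sequences.

The proof joins several known devices. Repeated random halving, familiar from discrepancy theory [13], writes a block sum as a series of randomly signed sums over smaller and smaller sets of sites. On small sets the size-restricted coefficients are small. A variant of Goldstein's maximal coupling [14], a tool also used in [11], exploits this for all these sets at once. Talagrand's comparison theorem [15] then controls the blocks on which the coupling fails. The replication argument that removes the mixing rate is a quantitative version of an idea of Bradley [1], and the passage to $U$-processes adapts Hoeffding's averaging device [16].

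Section 2 sets out the framework, and Section 3 states the comparison inequality. Section 4 contains the weak convergence results and Section 5 gives two applications. Section 6 concerns sharpness, and Section 7 lists what remains open. The proofs are in Section 8, and the results quoted from the literature are in Appendix A.

## 2. The Framework

### 2.1. Notation

Distances in $\mathbb Z^d$, $d\ge1$, are taken in the maximum norm. We write $R_\ell=\{1,\dots,\ell\}^d$ and $N=\ell^d$. Throughout,
$$2<p\le\infty,\qquad q=\frac p{p-2}\quad(q=1\text{ if }p=\infty),\qquad V(a)=a^d(\log ea)^{3d+8}.$$
The letters $g,g_i$ denote independent standard normal variables. The constants $C,c>0$ may change from line to line.

Classes of functions are countable and consist of measurable real functions. For a process $S$ indexed by a class $\mathcal F$, put
$$\|S\|_{2,\mathcal F}=\Big(\mathbb E\sup_{f\in\mathcal F}|S(f)|^2\Big)^{1/2}.$$
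For probability measures, let $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $H(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $H^2/2\le \mathrm{TV}\le H$.

### 2.2. Mixing Condition

Let $Z=(Z_z)_{z\in\mathbb Z^d}$ take values in a standard Borel space $\mathcal Z$, and write $Z_T=(Z_z)_{z\in T}$. For $a,b\ge1$, define
$$\beta(a;b)=\sup \mathrm{TV}\big(\mathcal L(Z_{T},Z_{T'}),\ \mathcal L(Z_{T})\otimes\mathcal L(Z_{T'})\big).$$
The supremum runs over sets $T,T'$ of at most $b$ sites each, at distance at least $a$. Define $H(a;b)$ in the same way, with $H$ in place of $\mathrm{TV}$.

For a field on $\mathbb R^d$, we use these definitions with $Z_z$ the restriction of the field to the cell $z+[0,1)^d$. Up to a unit shift in $a$, the resulting $\beta(a;b)$ is at most the coefficient used in [6–8].

### 2.3. Classes of Type 2

**Definition 1.** A measurable function $F\ge0$ is a *type 2 majorant* of a class $\mathcal F$ if, for all finite lists of points $y_i$ and real numbers $c_i$,
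$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i g_ic_if(y_i)\Big|^2\le\sum_ic_i^2F(y_i)^2.\tag{1}$$

Such an $F$ is in particular an envelope. Every uniformly bounded universal Donsker class has a constant type 2 majorant. This is known [17], and we recall the short proof in Section 8.4.

### 2.4. Conditions and Comments

**Assumption $(\mathrm M_p)$.** There is a constant $C_0$ such that
$$H(a;b)^2\le C_0\,\big(b/V(a)\big)^q\qquad\text{for all }a,b\ge1 .$$

The next proposition gives sufficient conditions in terms of the usual coefficients.

**Proposition 1.** *Assumption $(\mathrm M_p)$ holds in each of the following cases.*

*(i) The field is strictly stationary, $\beta(a;b)\to0$ as $a\to\infty$ for each fixed $b$, and*
$$\limsup_{a\to\infty}\beta\big(a;V(a)^q\big)<1 .$$

*(ii) $\beta(a;b)\le Ca^{-\tau}b^\gamma$ with $\tau>d\max(\gamma,q)$.*

*(iii) $d=1$, and the usual absolute regularity coefficients between past and future satisfy $\beta_k=O(V(k)^{-q})$.*

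Case (i) asks for no rate of decay. For a stationary field satisfying the bound $\beta(a;b)\le\beta_1(a)g_1(b)$ of [8], it suffices that $\beta_1(a)g_1(V(a)^q)\to0$. Cases (ii) and (iii) do not require stationarity.

## 3. Comparison with Independent Observations

Let $\mathcal F$ be a class of functions on $\mathbb Z^d\times\mathcal Z$ with type 2 majorant $F$, where $F(z,Z_z)\in L^p$ for all $z$. For a finite set $D\subset\mathbb Z^d$, put
$$S_D(f)=\sum_{z\in D}\big(f(z,Z_z)-\mathbb Ef(z,Z_z)\big),\qquad \sigma(D)^2=\sum_{z\in D}\|F(z,Z_z)\|_p^2 .$$
For a partition $\mathcal D$ of $D$, let $S^{\mathcal D}$ be the sum of independent copies of the processes $S_B$, $B\in\mathcal D$. The partition into singletons gives the fully independent sum, which we denote by $S_D^*$.

**Theorem 1.** *Assume $(\mathrm M_p)$. There is a constant $C$, depending only on $d$, $p$ and $C_0$, such that for every finite $D$ and every integer $J\ge1$,*
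$$\|S_D\|_{2,\mathcal F}\le C\sigma(D),\tag{2}$$
$$\|S_D\|_{2,\mathcal F}\le 2^{Jd}\|S^*_D\|_{2,\mathcal F}+CJ^{-1/2}\sigma(D).\tag{3}$$
*If $\mathcal F$ is finite, then some grid of cubes of side $2^J$ induces a partition $\mathcal D$ of $D$ such that*
$$\Big|\,\|\Psi(S_D)\|_r-\|\Psi(S^{\mathcal D})\|_r\Big|\le CJ^{-1/2}\sigma(D)\tag{4}$$
*for $r\in\{1,2\}$ and every convex $\Psi:\mathbb R^{\mathcal F}\to[0,\infty)$ that is $1$-Lipschitz for the supremum norm.*

The set $D$ is arbitrary, the functions may depend on the site, and stationarity is not assumed. The theorem therefore applies uniformly to locally stationary arrays that satisfy $(\mathrm M_p)$ with a common constant.

## 4. Weak Convergence of Empirical and $U$-Processes

In this section $Z$ is strictly stationary with marginal law $P$, and $\mathbb P_N=N^{-1}\sum_{z\in R_\ell}\delta_{Z_z}$. The term "$P$-Donsker" refers to i.i.d. sampling from $P$.

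**Theorem 2.** *Assume $(\mathrm M_p)$. Let $\mathcal F$ be a $P$-Donsker class on $\mathcal Z$ with a type 2 majorant in $L^p(P)$. Then*
$$\Gamma(f,f')=\lim_{\ell\to\infty}N\operatorname{Cov}(\mathbb P_Nf,\mathbb P_Nf')$$
*exists for all $f,f'\in L^p(P)$, and $\sqrt N(\mathbb P_N-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\Gamma$.*

**Corollary 1.**

*(i) A uniformly bounded class satisfies the conclusion of Theorem 2 for every stationary field with $\beta(a;V(a))\to0$ if and only if it is a universal Donsker class.*

*(ii) Under $(\mathrm M_p)$, the conclusion holds for every class with a finite uniform entropy integral and an envelope in $L^p(P)$.*

*(iii) Under $(\mathrm M_p)$, if $\mathcal Z$ is a separable Banach space of type 2 and $\|Z_0\|\in L^p$, then $N^{-1/2}\sum_{z\in R_\ell}(Z_z-\mathbb EZ_0)$ converges in law to a Gaussian vector.*

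For a kernel $\varphi$ on $\mathcal Z^m$, $m\ge2$, let $U_N(\varphi)$ be the average of $\varphi(Z_{z_1},\dots,Z_{z_m})$ over all $m$-tuples of distinct sites of $R_\ell$. Define
$$\widehat\varphi(x)=\sum_{k=1}^m\int\varphi(x_1,\dots,x_{k-1},x,x_{k+1},\dots,x_m)\prod_{l\ne k}P(dx_l).$$

**Theorem 3.** *Assume $(\mathrm M_\infty)$, and let $\mathcal K$ be a uniformly bounded universal Donsker class on $\mathcal Z^m$. Then $\sqrt N(U_N-P^m)$ converges weakly in $\ell^\infty(\mathcal K)$ to a tight centered Gaussian process with covariance $\Gamma(\widehat\varphi,\widehat\varphi')$.*

## 5. Applications

### 5.1. Stochastic Sampling Design

Let $(X(s))_{s\in\mathbb R^d}$ be a strictly stationary, jointly measurable field with values in a standard Borel space and marginal law $P$. As in [4–8], the field is observed at the sites $s_i=A_nu_i$, $1\le i\le n$. The $u_i$ are i.i.d., independent of $X$, and have a continuous density $f_S$ on $[0,1]^d$.

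**Theorem 4.** *Assume that $X$ satisfies $(\mathrm M_p)$, and let $\mathcal F$ be as in Theorem 2. Suppose that $A_n\to\infty$ and $n/A_n^d\to\kappa\in(0,\infty]$. For almost every design, conditionally on the design,*
$$A_n^{d/2}\Big(\frac1n\sum_{i=1}^n\delta_{X(s_i)}-P\Big)$$
*converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance*
$$\kappa^{-1}\operatorname{Cov}_P(f,f')+\Gamma_X(f,f')\int f_S^2 .$$
*Here $\Gamma_X(f,f')$ is the limit, as $J\to\infty$, of $2^{-Jd}$ times the covariance of the integrals of $f(X(s))$ and $f'(X(s))$ over $[0,2^J)^d$.*

There is no upper bound on the infill rate $n/A_n^d$.

### 5.2. Conditional $U$-Statistics

Let $Z_z=(X_z,Y_z)$, where $X_z$ is a functional covariate in a Polish space with metric $\varrho$. For a point $x=(x_1,\dots,x_m)$, a bandwidth $h$ and a smoothing kernel $K$, put $K_{x,h}=\bigotimes_{k=1}^mK(\varrho(x_k,\cdot)/h)$. Stute's estimator [18] for a function $\varphi$ of the responses is $U_N(\varphi K_{x,h})/U_N(K_{x,h})$.

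Let $(\varphi,x,h)$ range over a countable set. Suppose that the functions $\varphi K_{x,h}$ and $K_{x,h}$ form a uniformly bounded universal Donsker class, and that $\inf P^mK_{x,h}>0$. Under $(\mathrm M_\infty)$, Theorem 3 and the delta method give a central limit theorem for the estimator, uniformly in $(\varphi,x,h)$, centered at $P^m(\varphi K_{x,h})/P^mK_{x,h}$.

## 6. Sharpness of the Conditions

For a centered field $X$, write $\Sigma_\ell=N^{-1/2}\sum_{z\in R_\ell}X_z$.

**Theorem 5.** *In every dimension $d$ there are centered, strictly stationary fields of the following kinds.*

*(i) For each integer $m\ge2$: a bounded real field with $\beta(a;b)\le C(b/a^d)^m$ such that no subsequence of $\Sigma_\ell$ has a normal limit, degenerate or not.*

*(ii) For each $p<\infty$: a real field in $L^p$ with $\beta(a;b)\le Cb\,a^{-dq}$ such that $|\Sigma_\ell|\to\infty$ in probability.*

*(iii) A field with values in the sequence space $l^1$, with all moments finite and $\beta(a;b)\le Cbe^{-a}$, whose marginal law satisfies the i.i.d. central limit theorem although $\|\Sigma_\ell\|\to\infty$ in probability.*

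By (i), the logarithm cannot be deleted from $(\mathrm M_p)$. By (i) and (ii), the volume $V(a)^q$ in Proposition 1(i) cannot be replaced by any function that is $o(a^{dq})$. By (iii), the type 2 hypothesis cannot be dropped from Theorem 2.

## 7. Concluding Remarks

For bounded classes, the volume at which the independent theory takes over is $a^d$, up to logarithms, and it does not depend on the size of the class. We do not claim that the exponent $3d+8$ is optimal. For sequences and classes with a finite uniform entropy integral, Rio's summability condition [11] is weaker than ours by logarithmic factors. Our coefficients involve sets of arbitrary shape, and the proof needs this. Finally, Section 5.2 does not cover bandwidths tending to zero.

## 8. Mathematical Developments

### 8.1. Proof of Proposition 1

Since $H^2\le2$, we may assume that $a$ is large and $b\le V(a)$.

(i) Fix $T,T'$ as in the definition of $H(a;b)$. Let $\mu$ be the law of $(Z_T,Z_{T'})$ and $\nu$ the product of its two marginals. Take $n$ translates of the pair $(T,T')$, and let their mutual distances tend to infinity. By stationarity and the first mixing hypothesis, their joint law tends to $\mu^{\otimes n}$ in total variation. The union of the translates of $T$ is eventually at distance at least $a$ from the union of the translates of $T'$. Hence $\mathrm{TV}(\mu^{\otimes n},\nu^{\otimes n})\le\beta(a;nb)$, and so
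$$1-\beta(a;nb)\le\int\sqrt{d\mu^{\otimes n}\,d\nu^{\otimes n}}\le\exp\big(-nH(\mu,\nu)^2/2\big).$$
The choice $n=\lfloor V(a)^q/b\rfloor$ gives $H(\mu,\nu)^2\le Cb/V(a)^q\le C(b/V(a))^q$.

(ii) Use $H^2\le2\beta$ and the bound $a^{-\tau}b^{\gamma-q}V(a)^q\le a^{-\tau}V(a)^{\max(\gamma,q)}\le C$.

(iii) Cut $T\cup T'$ at every gap of length at least $a$. This leaves at most $2b$ clusters, each contained in $T$ or in $T'$. Both $\mu$ and $\nu$ are within $2b\beta_{\lceil a\rceil}$ in total variation of the product of the cluster laws. Thus $H(a;b)^2\le8b\beta_{\lceil a\rceil}$. ∎

### 8.2. Preliminaries

The first lemma is a maximal coupling for measures of unequal mass. The extra mass lets us bound the failure probabilities by $H^2$ instead of $H$. A subscript $T$ on a measure denotes its marginal on $\mathcal Z^T$.

**Lemma 1.** *Let $T_0\supset\dots\supset T_I$ be finite sets, let $\mu,\nu$ be probability measures on $\mathcal Z^{T_0}$, and let $0<\delta\le1$. There is a pair $(W,W')$ with $\mathcal L(W)=\mu$ and $\mathcal L(W')\le(1+\delta)\nu$ such that*
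$$\mathbb P(W_{T_i}\ne W'_{T_i})\le2\delta^{-1}H(\mu_{T_i},\nu_{T_i})^2,\qquad 0\le i\le I.$$

**Proof.** Put $T_{I+1}=\emptyset$, $\mu^0=\mu$ and $\nu^0=(1+\delta)\nu$. At step $i=0,\dots,I+1$, let $m_i=\mu^i_{T_i}\wedge\nu^i_{T_i}$. Multiplying $\mu^i$ by $dm_i/d\mu^i_{T_i}$ gives a part of $\mu^i$ with $T_i$-marginal $m_i$. Take the corresponding part of $\nu^i$, and glue the two parts along their common marginal. Subtract them from $\mu^i$ and $\nu^i$ to define $\mu^{i+1}$ and $\nu^{i+1}$.

The parts removed before step $i$ have equal $T_i$-marginals, so $\mu^i_{T_i}-\nu^i_{T_i}=\mu_{T_i}-(1+\delta)\nu_{T_i}$. The mass of $\mu^{i+1}$ is therefore
$$\sup_A\big\{\mu_{T_i}(A)-(1+\delta)\nu_{T_i}(A)\big\}.$$
For $i=I+1$ this is zero. The glued measures thus add up to a probability measure, which we take as the law of $(W,W')$.

Only mass glued after step $i$ can disagree on $T_i$. With $H=H(\mu_{T_i},\nu_{T_i})$, we have $\sqrt{\mu_{T_i}(A)}\le\sqrt{\nu_{T_i}(A)}+H$. Hence the supremum is at most $(1+\delta^{-1})H^2$. ∎

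Set
$$\delta_j=j^{-3/2},\qquad w_j=\lceil2^jj^{-3}\rceil .$$
The next lemma removes the dependence at one scale, in any number of blocks at once.

**Lemma 2.** *Assume $(\mathrm M_p)$. Let $\mathcal F$ be finite, let $j\ge2$, and let $\Psi,r$ be as in Theorem 1. Let $\mathcal D$ be a partition of $D$ whose members each lie in a cube of side $2^j$. Obtain $\mathcal D'$ by splitting each member into at most $3^d$ pieces at mutual distance at least $w_j$. If $(U,U')$ is either $(S^{\mathcal D},S^{\mathcal D'})$ or $(S^{\mathcal D'},S^{\mathcal D})$, then*
$$\|\Psi(U)\|_r\le\|\Psi(U')\|_r+\delta_j\|U'\|_{2,\mathcal F}+C\delta_j\sigma(D).$$

**Proof.** Write $\delta=\delta_j$, $I=jd$ and $M=2^I$. All constructions are made independently for the different blocks $B\in\mathcal D$. We omit the index $B$ where possible.

*Step 1 (Halving and coupling).* Let $T_0$ be a cube of $M$ sites containing $B$. Given $T_i$ with $i<I$, pair its elements in lexicographic order. Form $T_{i+1}$ by keeping one element of each pair, using independent fair coins. Put $T_{I+1}=\emptyset$ and $\mathcal T=(T_i)_i$. For $i\le I$ we have $|T_i|=2^{-i}M$, and $\mathbb P(z\in T_i)=2^{-i}$ for $z\in T_0$.

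For $z\in T_i$, let $s_{i,z}=-1$ if $z\in T_{i+1}$, and $s_{i,z}=1$ otherwise. For $x\in\mathcal Z^B$, define elements of $\mathbb R^{\mathcal F}$ by
$$Y(x)(f)=\sum_{z\in B}f(z,x_z),\qquad \Delta_i(x)(f)=2^i\sum_{z\in B\cap T_i}s_{i,z}f(z,x_z).$$
Telescoping gives $Y=\sum_{i=0}^I\Delta_i$. By Hoeffding's inequality, or trivially when $i=I$,
$$\mathbb P\big(|\langle s_i,u\rangle|>t|u|_2\ \big|\ T_i\big)\le2e^{-t^2/4},\qquad u\in\mathbb R^{T_i},\ t>0.\tag{5}$$

Let $\mu$ and $\nu$ be the laws on $\mathcal Z^B$ that underlie $U$ and $U'$ respectively. One is $\mathcal L(Z_B)$ and the other is the product of the laws of the pieces, so their one-site marginals agree. Detaching one piece at a time and using the triangle inequality gives
$$H(\mu_{B\cap T_i},\nu_{B\cap T_i})\le3^dH(w_j;2^{-i}M).$$
Conditionally on $\mathcal T$, take $(W,W')$ from Lemma 1 for the sets $B\cap T_i$. Let $E_i$ be the event that $W$ and $W'$ differ on $B\cap T_i$. Since $V(w_j)\ge cMj^8$, Assumption $(\mathrm M_p)$ yields
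$$\mathbb P(E_i\mid\mathcal T)^{1/q}\le C\delta^{-1}2^{-i}j^{-8}\le C\,2^{-i}j^{-6}.\tag{6}$$

*Step 2 (The dominated part).* We have $\mathcal L(W')\le(1+\delta)\nu$. We can therefore construct $W^*\sim\nu$ that equals $W'$ with probability $1/(1+\delta)$ and is otherwise an independent draw from a suitable law. Then
$$Y(W')-\mathbb EY(W')=(1+\delta)\,\mathbb E\big[Y(W^*)-\mathbb EY(W^*)\mid W'\big].$$
Let $\widetilde U$ be the sum of the left side over all blocks. Jensen's inequality gives
$$\|\Psi(\widetilde U)\|_r\le\|\Psi((1+\delta)U')\|_r\le\|\Psi(U')\|_r+\delta\|U'\|_{2,\mathcal F}.$$

Realize $U$ as the sum over blocks of $Y(W)-\mathbb EY(W)$. It remains to prove that $\|U-\widetilde U\|_{2,\mathcal F}\le C\delta\sigma(D)$. In each block,
$$Y(W)-Y(W')=\sum_{i=0}^I\mathbf 1_{E_i}\big(\Delta_i(W)-\Delta_i(W')\big).$$
Symmetrize with independent Rademacher variables $\varepsilon_B$. As there are $jd+1$ levels, it suffices to show, for each $i$ and for both $\xi=W$ and $\xi=W'$, that
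$$\Xi=\sum_B\varepsilon_B\mathbf 1_{E_i}\Delta_i(\xi)\quad\text{satisfies}\quad\|\Xi\|_{2,\mathcal F}^2\le Cj^{-5}\sigma(D)^2.\tag{7}$$

*Step 3 (The failed blocks).* The event $E_i$ may depend on the signs $s_i$. We show that this costs only a logarithm.

Let $\mathbb Q=\mu\otimes\mathcal L(\mathcal T)$ if $\xi=W$, and $\mathbb Q=\nu\otimes\mathcal L(\mathcal T)$ if $\xi=W'$. The measure $\mathbb P((\xi,\mathcal T)\in\cdot\,,E_i)$ has a density $G\le2$ with respect to $\mathbb Q$. Put
$$\pi=\tfrac12\,\mathbb E_{\mathbb Q}[G\mid\xi,T_i]\in[0,1],\qquad\Lambda=\log(e/\pi).$$
Given $E_i$, $\xi$ and $T_i$, the law of $s_i$ has density at most $1/\pi$ with respect to its law given $T_i$ alone. The bound in (5) thus becomes $\min(1,2\pi^{-1}e^{-t^2/4})$. As $\varepsilon_Bs_i$ is symmetric, its conditional Laplace transform at $u$ is at most $\exp(C\Lambda|u|_2^2)$.

Now condition on $(\mathbf 1_{E_i},\xi,T_i)$ in every block. The blocks remain independent. Hence the increments of $\Xi$ on $\mathcal F\cup\{0\}$ are sub-Gaussian, up to a constant factor, for the canonical metric of the Gaussian process
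$$f\mapsto2^i\sum_B\mathbf 1_{E_i}\Lambda^{1/2}\sum_{z\in B\cap T_i}g_zf(z,\xi_z).$$
Lemma A1 and (1) give
$$\|\Xi\|_{2,\mathcal F}^2\le C4^i\sum_B\sum_{z\in B}\mathbb E\big[\mathbf 1_{E_i}\Lambda\,\mathbf 1_{\{z\in T_i\}}F(z,\xi_z)^2\big].\tag{8}$$

We split each expectation according to the size of $\pi$, and write $\sigma_z=\|F(z,Z_z)\|_p$. Where $\pi\ge M^{-2}$, we have $\Lambda\le Cj$. By Hölder's inequality given $\mathcal T$ and by (6), this part is at most
$$Cj\cdot2^{-i}\cdot2^{-i}j^{-6}\sigma_z^2 .$$
The remaining part equals
$$\mathbb E_{\mathbb Q}\big[2\pi\log(e/\pi)\mathbf 1_{\{\pi<M^{-2}\}}\mathbf 1_{\{z\in T_i\}}F(z,\xi_z)^2\big]\le CjM^{-2}2^{-i}\sigma_z^2 .$$
Since $2^i\le M$, the right side of (8) is at most $C(j^{-5}+j/M)\sigma(D)^2$. This proves (7). ∎

### 8.3. Proof of Theorem 1

By monotone convergence we may take $\mathcal F$ finite.

Suppose that each member of a partition $\mathcal D$ lies in a cube of side $2^j$. Split $D$ into $2^{jd}$ sets that each meet every member at most once. The sum over one such set has independent centered terms, so by Jensen's inequality its norm is at most $\|S_D^*\|_{2,\mathcal F}$. Together with Gaussian symmetrization and (1), this gives
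$$\|S^{\mathcal D}\|_{2,\mathcal F}\le2^{jd}\|S^*_D\|_{2,\mathcal F}\le C2^{jd}\sigma(D).\tag{9}$$
Let $\psi_j$ be the least constant such that $\|S^{\mathcal D}\|_{2,\mathcal F}\le\psi_j\sigma(D)$ for all such $D$ and $\mathcal D$. By (9), $\psi_j\le C2^{jd}$.

For $t\in\mathbb Z^d$ and $j\ge2$, define the corridor $O_j(t)$ as the set of sites $z$ for which some coordinate of $z-t$ has residue less than $w_j-1$ modulo $2^{j-1}$. Outside $O_j(t)$, different cubes of the grid $t+2^{j-1}\mathbb Z^d$ are at distance at least $w_j$. If $t$ is uniform modulo $2^{j-1}$, then
$$\mathbb E\,\sigma(D\cap O_j(t))^2\le2d\,\delta_j^2\sigma(D)^2.\tag{10}$$

*Step 1 (Boundedness).* Given $D$ and $\mathcal D$ as above, choose $t$ for which the corridor satisfies the bound in (10). The corridor part of $S^{\mathcal D}$ then has norm at most $\sqrt{2d}\,\delta_j\psi_j\sigma(D)$. The grid splits the rest of each member of $\mathcal D$ into at most $3^d$ pieces. Lemma 2, with $\Psi$ the supremum norm and $r=2$, gives
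$$\psi_j\le\sqrt{2d}\,\delta_j\psi_j+(1+\delta_j)\psi_{j-1}+C\delta_j .$$
Iterate this from an index beyond which $\sqrt{2d}\,\delta_j\le1/2$. Since $\sum_j\delta_j<\infty$, we obtain $\sup_j\psi_j\le C$. Thus
$$\|S^{\mathcal D}\|_{2,\mathcal F}\le C\sigma(D)\quad\text{for every partition }\mathcal D\text{ of every finite }D.\tag{11}$$
This includes (2).

*Step 2 (Comparison).* Let $t$ be uniform modulo $2^K$, and let $\mathcal D_j$ be the partition of $D$ by the grid $t+2^j\mathbb Z^d$. For large $K>J$, we have $\mathcal D_K=\{D\}$ with probability greater than $1/2$. By (10) and Markov's inequality, some $t$ satisfies both $\mathcal D_K=\{D\}$ and
$$\sum_{j=J+1}^K\sigma(D\cap O_j(t))\le CJ^{-1/2}\sigma(D).$$
Delete the corridor $O_j(t)$ from both $S^{\mathcal D_j}$ and $S^{\mathcal D_{j-1}}$, and apply Lemma 2 in both directions to what is left. By (11),
$$\Big|\|\Psi(S^{\mathcal D_j})\|_r-\|\Psi(S^{\mathcal D_{j-1}})\|_r\Big|\le C\sigma(D\cap O_j(t))+C\delta_j\sigma(D).$$
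Summing over $J<j\le K$ gives (4). Finally, (4) and (9) give (3). ∎

### 8.4. Proofs of Theorem 2 and Corollary 1

*Finite-dimensional distributions.* A single function $f\in L^p(P)$ has type 2 majorant $|f|$. Let $v_J=2^{-Jd}\operatorname{Var}S_{R_{2^J}}(f)$, and apply (4) with $D=R_\ell$. Apart from $o(N)$ boundary blocks, $S^{\mathcal D}(f)$ is a sum of i.i.d. blocks. Hence $N^{-1/2}S^{\mathcal D}(f)$ tends to $\mathcal N(0,v_J)$ in law and in second moment.

With $r=2$ and $\Psi=|\cdot|$, inequality (4) shows that
$$\limsup_\ell\big|N^{-1/2}\|S_{R_\ell}(f)\|_2-\sqrt{v_J}\big|\le CJ^{-1/2}\|f\|_p .$$
So $N^{-1}\operatorname{Var}S_{R_\ell}(f)$ and $v_J$ have a common limit $v$. With $r=1$ and $\Psi=|\cdot-x\sqrt N|$, it shows that
$$\mathbb E\big|N^{-1/2}S_{R_\ell}(f)-x\big|\to\mathbb E|\sqrt v\,g-x|\qquad\text{for all }x\in\mathbb R.$$
These functions of $x$ are convex, so their right derivatives converge wherever the limit is differentiable. This is convergence of the distribution functions. Polarization gives $\Gamma$, and the Cramér–Wold device gives joint convergence.

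*Equicontinuity.* The class $\mathcal F_\rho=\{f-f':f,f'\in\mathcal F,\ \operatorname{Var}_P(f-f')\le\rho^2\}$ has type 2 majorant $2F$. Apply (3) to this class, divide by $\sqrt N$, and use Lemma A2. Letting $\ell\to\infty$, then $\rho\to0$, then $J\to\infty$ gives asymptotic equicontinuity. Since $\mathcal F$ is totally bounded, Theorem 2 follows.

*Corollary 1.* In (i), necessity follows by taking i.i.d. fields. For sufficiency, by Proposition 1(i) we only need a constant type 2 majorant.

For a discrete law $Q$, let $W_Q(f)=\sum_yg_y\sqrt{Q\{y\}}f(y)$. When $\sum_ic_i^2=1$, the left side of (1) equals $\|W_Q\|_{2,\mathcal F}^2$ with $Q=\sum_ic_i^2\delta_{y_i}$. If there were no constant majorant, we could find finitely supported $Q_n$ with $\|W_{Q_n}\|_{2,\mathcal F}\ge2^n$. For $Q=\sum_{n\ge1}2^{-n}Q_n$, the contraction principle would give $\|W_Q\|_{2,\mathcal F}\ge2^{n/2}$ for all $n$. But $W_Q$ is distributed as the $Q$-Brownian bridge plus an independent term $f\mapsto gQf$. Both have finite norm, because $\mathcal F$ is $Q$-Donsker and uniformly bounded. This is a contradiction.

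In (ii), Dudley's entropy bound shows that a multiple of the envelope is a type 2 majorant. The class is $P$-Donsker by the uniform entropy theorem [19, Section 2.5].

In (iii), take for $\mathcal F$ a countable norming subset of the dual unit ball. A multiple of the norm is a type 2 majorant. The class is $P$-Donsker because square-integrable vectors in a space of type 2 satisfy the central limit theorem [20]. ∎

### 8.5. Proof of Theorem 3

The kernels are bounded, so we may replace $U_N$ by the product measure $\mathbb P_N^m$ at a uniform cost $O(1/N)$.

Let $\mathcal G$ be a class on $\mathcal Z^m$ with a constant type 2 majorant $L$. Let $e_n(\mathcal G)$ be the $\|\cdot\|_{2,\mathcal G}$-norm of the normalized empirical process of $n$ independent draws from $P^m$. It is bounded in $n$. We claim that
$$\limsup_\ell\sqrt N\,\|\mathbb P_N^m-P^m\|_{2,\mathcal G}\le C2^{Jd}\limsup_ne_n(\mathcal G)+CLJ^{-1/2}.\tag{12}$$

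Write a tuple in $R_\ell^m$ as $(z+t_1,\dots,z+t_m)$ with $t_1=0$, and let $\Delta(t)=\min_{k\ne l}|t_k-t_l|$. The $O(N^{m-1})$ tuples with $\Delta(t)\le1$ are negligible. For any other $t$, let $s\in\{1,2,4,\dots\}$ satisfy $2s\le\Delta(t)<4s$. Each $s$ arises from at most $CN^{m-2}s^d$ lag vectors $t$.

Fix $t$, and cover $R_\ell$ by at most $CN/s^d$ disjoint cubes of side $s$. On one such cube consider the field
$$Z^t_z=(Z_{z+t_1},\dots,Z_{z+t_m}),$$
extended by a constant elsewhere. The $m$ translates of the cube are at mutual distance at least $s$. So the Hellinger coefficients of $Z^t$ are at most $H(a;mb)$, and $Z^t$ satisfies $(\mathrm M_\infty)$ with constant $mC_0$.

Its marginal law $P_t$ satisfies
$$s^{d/2}H(P_t,P^m)\le m\,s^{d/2}H(s;m)=o(1)$$
as $s\to\infty$, uniformly in $t$. This has two consequences. Changing the centering from $P_t$ to $P^m$ alters a sum over the cube by $o(s^{d/2})$. Also, i.i.d. samples of size $s^d$ from $P_t$ and from $P^m$ are at total variation distance $o(1)$. The suprema of their normalized empirical processes have bounded fourth moments, by (9) and the bounded differences inequality. Their second moments therefore differ by $o(1)$.

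Now (3) gives, for every subset $D$ of the cube,
$$\Big\|\sum_{z\in D}(\delta_{Z^t_z}-P^m)\Big\|_{2,\mathcal G}\le s^{d/2}\big(2^{Jd}e_{s^d}(\mathcal G)+CLJ^{-1/2}+o(1)\big).$$
Summing over cubes and lags, we get
$$\sqrt N\,\|\mathbb P_N^m-P^m\|_{2,\mathcal G}\le O(N^{-1/2})+C\sum_{s\le\ell}(s/\ell)^{d/2}\big(2^{Jd}e_{s^d}(\mathcal G)+LJ^{-1/2}+o(1)\big),$$
where $s$ runs over powers of two. The weights $(s/\ell)^{d/2}$ have a bounded sum and tend to zero for each fixed $s$. This proves (12).

Applying (12) to the difference classes $\mathcal K_\rho$, formed under $P^m$, and using Lemma A2 gives asymptotic equicontinuity. By Theorem 2, it remains to show for each bounded $\varphi$ that
$$\sqrt N\big[(\mathbb P_N^m-P^m)\varphi-(\mathbb P_N-P)\widehat\varphi\big]\to0\quad\text{in probability}.\tag{13}$$
For a linear combination of indicators of rectangles, expand the product. By (2), the bracket is then $O_{\mathbb P}(1/N)$. A general $\varphi$ can be approximated in $L^2(P^m)$ by such combinations $\varphi'$ with $\sup|\varphi'|\le\sup|\varphi|$. Apply (12) to $\varphi-\varphi'$ and (3) to $\widehat\varphi-\widehat\varphi'$. Letting first $\varphi'\to\varphi$ and then $J\to\infty$ proves (13). ∎

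### 8.6. Proof of Theorem 4

Write $A=A_n$. Let $n_z$ be the number of sites in cell $z$, and put $\omega_z=A^dn_z/n$.

*Step 1 (The design).* Suppose that resampling any one $u_i$ changes a statistic $T_n$ by at most $C/n$ in $L^4$. Burkholder's inequality gives $\|T_n-\mathbb ET_n\|_4\le Cn^{-1/2}$, so $T_n-\mathbb ET_n\to0$ almost surely. The number of sites in a cube of fixed size has every $L^k$-norm at most $C_kn/A^d$. The resampling bound therefore holds for
$$A^{-d}\sum_z\omega_z^3\qquad\text{and}\qquad\frac{A^d}{n^2}\sum_B\ \sum_{i,i':\,s_i,s_{i'}\in B}k(s_i-s_{i'}).$$
Here $B$ runs over an integer grid of cubes of side $2^J$, and $k(s)=\operatorname{Cov}(f(X(s)),f'(X(0)))$ with $f,f'\in\mathcal F$.

The first statistic has bounded mean. By continuity of $f_S$, the mean of the second tends to
$$\kappa^{-1}k(0)+\Big(\int f_S^2\Big)\,2^{-Jd}\iint_{[0,2^J)^d\times[0,2^J)^d}k(s-s')\,ds\,ds'.\tag{14}$$
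There are only countably many choices of $f,f'$, $J$ and the grid. So for almost every design, $\sum_z\omega_z^3=O(A^d)$ and all the second statistics converge to (14). Fix such a design.

*Step 2 (The field).* Let $Z_z$ be the list of observations in cell $z$. Let $\tilde f(z,Z_z)$ be $\omega_z$ times the average of $f$ over this list, or zero if it is empty. By Jensen's inequality, $\omega_z$ times the root mean square of $F$ over the list is a type 2 majorant. The process in the theorem is $A^{-d/2}S_D(\tilde f)$, where $D$ is the set of cells meeting $[0,A]^d$, and $\sigma(D)^2=O(A^d)$.

The independent block sums $A^{-d/2}S^{\mathcal D}$ have limiting covariance (14). They satisfy Lyapunov's condition with exponent $\min(p,3)$. The argument of Section 8.4 now gives the existence of $\Gamma_X$ and the finite-dimensional convergence.

For equicontinuity, pick one observation at random from each cell of $S^*_D$. By Jensen's inequality, the $\|\cdot\|_{2,\mathcal F_\rho}$-norm of $S_D^*$ is at most that of $\sum_{z\in D}\omega_z(\delta_{X_z^*}-P)$, where the $X_z^*$ are i.i.d. with law $P$. Split the weights at a level $K$. Use convexity for the weights below $K$, and (9) with $\sum_z\omega_z^3=O(A^d)$ for the others. The norm is then at most
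$$K\Big\|\sum_{z\in D}(\delta_{X^*_z}-P)\Big\|_{2,\mathcal F_\rho}+CK^{-1/2}A^{d/2}.$$
Insert this in (3) and apply Lemma A2. Letting $n\to\infty$, $\rho\to0$, $K\to\infty$ and $J\to\infty$, in this order, completes the proof. ∎

### 8.7. Proof of Theorem 5

**Part (i).** As in Bradley and Pruss [21], we alter a high moment at every scale. The alteration hides a moment-matching variable along one direction of a Gaussian vector, a device used in [22].

Let $\eta$ follow the $m$-point Gauss–Hermite quadrature law. It is bounded and symmetric, and its first $2m-1$ moments are those of $g$. The monic Hermite polynomial of degree $m$ vanishes at $\eta$ and has Gaussian second moment $m!$. Hence $\mathbb E\eta^{2m}=\mathbb Eg^{2m}-m!$.

*Step 1 (Construction).* Put $L_j=100^j$, and attach independent uniform labels to the pairs $(j,y)$ with $j\ge1$ and $y\in\mathbb Z^d$. Call $y$ a $j$-center if its label is the largest at level $j$ within distance $10L_j$.

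We build nested partitions $\mathcal P_j$ of $\mathbb Z^d$ whose atoms have diameter at most $5L_j$. Let $\mathcal P_0$ consist of singletons. For a $j$-center $y$, let $B^+$ be the union of the atoms of $\mathcal P_{j-1}$ that meet $y+[0,L_j)^d$. Define $B^-$ likewise, after shifting this cube by $2L_j$ along the first axis. All these sets of level $j$ are disjoint. Form $\mathcal P_j$ by making each $B=B^+\cup B^-$ a single atom.

Let $e_B$ be the unit vector of $l^2(\mathbb Z^d)$ that is supported on $B$, has sum zero, and is a positive constant on $B^+$ and a negative constant on $B^-$. Then $\sup|e_B|\le L_j^{-d/2}$. Each $e_B$ is constant on the supports of the vectors of lower level, so the $e_B$ are orthonormal.

Take independent standard Gaussian white noises $W,W'$, and independent copies $\eta_B$ of $\eta$ indexed by level and center. Define
$$X=W'+W+\sum_B\big(\eta_B-\langle W,e_B\rangle\big)e_B .$$
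At each site there is at most one term per level, and the series converges almost surely and in $L^2$. The field $X$ is stationary and symmetric.

*Step 2 (Mixing).* Let $X^{(J)}$ retain only the levels up to $J$. Its value at $z$ depends only on the independent variables located within distance $CL_J$ of $z$.

Fix the labels, a finite set $T$ and a measurable $G:\mathbb R^T\to[0,1]$. The $2m$-th derivative of $x\mapsto\mathbb EG(x+W'_T)$ in a direction $v$ is bounded by $C|v|_2^{2m}$. Replace the independent normal coefficients $\langle W,e_B\rangle$ by the $\eta_B$, one at a time. Taylor's formula and moment matching give
$$\mathrm{TV}\big(\mathcal L(X_T),\mathcal L(X_T^{(J)})\big)\le C\,\mathbb E\sum_{B\text{ of level}>J}|e_B\mathbf 1_T|_2^{2m}\le C\sum_{j>J}\big(|T|L_j^{-d}\big)^m .$$
Given $a$, choose $J\ge0$ such that $L_{J+1}\ge ca$ and the restrictions of $X^{(J)}$ to two sets at distance at least $a$ are independent. It follows that $\beta(a;b)\le C(b/a^d)^m$.

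*Step 3 (Non-normality).* Let $c_B=N^{-1/2}\langle\mathbf 1_{R_\ell},e_B\rangle$. Given the labels, $\Sigma_\ell$ is $\sum_Bc_B\eta_B$ plus an independent centered normal variable of variance $2-\sum_Bc_B^2$. So $\Sigma_\ell$ has variance 2, and each of its moments is bounded in $\ell$. Additivity of cumulants gives
$$\mathbb E\Sigma_\ell^{2m}=\mathbb E(\sqrt2g)^{2m}-m!\,\mathbb E\sum_Bc_B^{2m}.$$

For $\ell\ge1000$, choose $L=L_j$ with $10L\le\ell<1000L$. The box
$$[\ell-1.8L,\ \ell-1.2L]\times[L,2L]^{d-1}$$
contains on average at least $c$ of the $j$-centers. For each of them, $B^+\subset R_\ell$ and $B^-\cap R_\ell=\emptyset$, so
$$c_B^2=N^{-1}\big(|B^+|^{-1}+|B^-|^{-1}\big)^{-1}\ge c .$$
The limit laws of $\Sigma_\ell$ thus form a compact set that contains no normal law. This set is at positive Prokhorov distance from the closed set of normal laws, point masses included.

Finally, let $X^K$ be $X$ clipped to $[-K,K]$. Clipping does not increase the mixing coefficients. Since $\sum_{z\ne0}\beta(|z|;1)^{3/5}<\infty$, Davydov's inequality (Lemma A3) shows that it changes $\Sigma_\ell$ by at most $C\|X_0-X_0^K\|_5$ in $L^2$. For large $K$, the field $X^K$ has the required properties.

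**Parts (ii) and (iii).** These examples use rare large clusters, in the spirit of the counterexample for sequences in [23]. Put $M_j=2^{jd}$. Let $\zeta_{j,y}$ be independent variables, equal to a symmetric random mark with probability $\pi_j/M_j$ and to zero otherwise. Define
$$X_z=\sum_{j\ge1}\ \sum_{y:\,z\in y+[0,2^j)^d}\zeta_{j,y}.$$
The levels with $2^j\le a$ create no dependence at distance $a$. The other levels affect a given site with probability at most $\sum_{2^j>a}\pi_j$. Hence
$$\beta(a;b)\le Cb\sum_{2^j>a}\pi_j .$$

For (ii), take $\pi_j=M_j^{-q}$ and marks $\pm t_j$ with $t_j=j^{-1/2}M_j^{q/p}$. Both $\sum_j\pi_jt_j^p$ and $\sum_j\pi_jt_j^2$ are finite, so $X_0\in L^p$ by Rosenthal's inequality. The first $J$ levels form a finitely dependent field. Its normalized sums are asymptotically normal with variance
$$\sum_{j\le J}M_j\pi_jt_j^2=\sum_{j\le J}1/j.$$
The remaining levels are independent of these. For every $K$, it follows that
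$$\limsup_\ell\mathbb P(|\Sigma_\ell|\le K)\le CK\Big(\sum_{j\le J}1/j\Big)^{-1/2},$$
and the right side tends to zero as $J\to\infty$.

For (iii), take $n_j=\lceil\exp(2^j)\rceil$ and $\pi_j=1/(n_jM_j)$. Reserve $n_j$ coordinates of $l^1$ for level $j$. Let the mark be the unit vector of a uniformly chosen reserved coordinate, with a random sign. Then $\|X_0\|$ is bounded by a sum of independent Bernoulli variables with finite total mean, so all its moments are finite.

Each coordinate of level $j$ has standard deviation $n_j^{-1}M_j^{-1/2}$. These standard deviations are summable, which gives tightness and hence the i.i.d. central limit theorem in $l^1$. For the field, any finitely many coordinates of $\Sigma_\ell$ converge to independent normal variables, with standard deviation $1/n_j$ at level $j$. Since $\sum_jn_j^{-1}\sum_{k\le n_j}|g_{j,k}|=\infty$ almost surely, $\|\Sigma_\ell\|\to\infty$ in probability. ∎

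## Appendix A

**Lemma A1** (Talagrand's comparison theorem; [15], see also [24, Chapter 2]). *Let $(\Xi_t)$ be a process and $(G_t)$ a centered Gaussian process on the same finite set, both vanishing at some index $t_0$. Suppose that*
$$\mathbb Ee^{\lambda(\Xi_s-\Xi_t)}\le\mathbb Ee^{\lambda(G_s-G_t)}\qquad\text{for all }s,t\text{ and all }\lambda\in\mathbb R.$$
*Then $\mathbb E\max_t\Xi_t^2\le C\,\mathbb E\max_tG_t^2$, where $C$ is an absolute constant.*

**Lemma A2** ([19, Section 2.3], with the Hoffmann-Jørgensen inequality of [19, Appendix A.1]). *A $P$-Donsker class $\mathcal F$ with a square-integrable envelope is totally bounded for the semimetric $\operatorname{Var}_P(f-f')^{1/2}$. Its i.i.d. empirical process $\mathbb G_n$ satisfies*
$$\lim_{\rho\to0}\limsup_{n\to\infty}\|\mathbb G_n\|_{2,\mathcal F_\rho}=0 .$$

**Lemma A3** (Davydov's inequality; see [25, Section 1.2]). *For $z\ne z'$ and measurable functions $f,f'$,*
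$$|\operatorname{Cov}(f(Z_z),f'(Z_{z'}))|\le C\beta(|z-z'|;1)^{1-2/p}\|f(Z_z)\|_p\|f'(Z_{z'})\|_p .$$
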